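# How small can an equivalence threshold for pre-trends be? The intersection-union test is nearly optimal for Gaussian estimates with nonnegative partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence for parallel trends can be summarized by the smallest threshold at which an equivalence test for the largest placebo effect rejects. The intersection-union test is regarded as wasteful for this purpose, because noise alone pushes its threshold up to $\sqrt{2\log T}$ standard errors with $T$ placebo periods. We ask how much of this any valid procedure can save. Suppose that the placebo estimates are Gaussian and have nonnegative partial correlations whichever base period is used. This covers independent, random walk and positively correlated AR(1) errors. Then, at every true pre-trend, the saving is at most of order $\sqrt{\log\log T\,\log\log\log T}$ times the largest standard error, outside an event whose probability is arbitrarily close to the significance level. This order is attained within the class. Without the dependence condition, almost the whole threshold can be saved.

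## 1 Introduction

Difference-in-Differences (DiD) studies usually defend the parallel trends assumption with placebo effects estimated before treatment. Since an insignificant placebo effect need not be small, Dette and Schumann (2024) test the null hypothesis that the largest of them is at least a threshold $\delta$. Following Hartman and Hidalgo (2018), they suggest reporting the smallest threshold at which this hypothesis is rejected. That number can be compared with the treatment effect or used in a sensitivity analysis such as that of Rambachan and Roth (2023). Related upper bounds and data-dependent thresholds appear in Mikhaeil and Harshaw (2025) and Koobs and Koning (2026).

The simplest procedure is the intersection-union (IU) test, which requires every placebo effect to pass its own test. Its threshold is essentially the largest absolute estimate plus a normal quantile times a standard error, so it carries the full upward bias of a maximum. In the simulations of Dette and Schumann with parallel trends and 1000 units, its average grows from 0.20 with one placebo period to 0.30 with twelve. Their bootstrap threshold grows only to 0.22. However, the bootstrap theory holds $\delta$ fixed as the sample grows, whereas these thresholds are of the order of a standard error. This raises a question: *how much of the bias of the maximum can a procedure remove if it has to be valid at every threshold?*

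We show that almost none of a large bias can be removed when the estimates are Gaussian with nonnegative partial correlations for every base period. Let $\sigma$ be the largest standard error and $R\sigma$ the expected largest absolute estimation error. At every true pre-trend, a valid threshold improves on the IU threshold by at most a multiple of $\sigma\sqrt{\log R\,\log\log R}$ for large $R$, except with probability close to the significance level. The multiple does not depend on the number of periods, the covariance matrix or the pre-trend. An example shows that the order is exact.

Optimality of IU tests is known for a single parameter (Romano, 2005) and, in one-sided problems, among monotone tests (Laska and Meisner, 1989). Without monotonicity they can often be improved (Berger, 1989; Berger and Hsu, 1996). Our result bounds the size of all such improvements.

At exactly parallel trends, our problem is signal detection in the supremum norm with the hypotheses exchanged. Exact constants are known in white noise (Lepski and Tsybakov, 2000; Ingster and Suslina, 2003). The closest result is that of Chhor, Mukherjee and Sen (2024), who find the detection radius up to constant factors for diagonal covariance matrices. Hall and Jin (2010) and Kotekal and Gao (2023) treat sparse signals under particular correlation patterns, and Abdalla, Paouris and Vershynin (2026) bound detection radii for general sets of alternatives. For a class containing all diagonal matrices, we obtain the leading constant and the exact worst-case order of the remainder. We also allow an arbitrary mean vector in place of zero.

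Several ideas in the proof come from elsewhere. Our covariance matrices are those of Gaussian free fields on networks, which Ding, Lee and Peres (2012) studied with the majorizing measures of Fernique and Talagrand (see Talagrand, 1987). That theory loses a constant factor, which we cannot afford. We therefore use the convex hull of an entropy profile, as in the generalized random energy model (Bovier and Kurkova, 2004). Hiding a signal at a random location is Ingster's method; see Arias-Castro et al. (2008) for trees. Our truncated second moment follows Berestycki (2017).

Section 2 describes the model, and Section 3 contains the results. Section 4 shows that the dependence condition cannot be dropped, and Section 5 concludes. Error models and proofs are in the Appendix.

## 2 Equivalence thresholds in the canonical DiD model

Consider the pre-treatment periods of the two-way fixed effects model
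$$Y_{i,t}=\alpha_i+\lambda_t+G_i\beta_t+u_{i,t},\qquad t=1,\dots,T+1. \tag{2.1}$$
Here $G_i$ is the group indicator, which we treat as fixed, and $T+1$ is the base period, so that $\beta_{T+1}=0$. Let $\hat\beta$ be the least squares estimator of $\beta=(\beta_1,\dots,\beta_T)'$. Put $\eta=\hat\beta-\beta$, let $\Sigma$ be the covariance matrix of $\eta$, and let $\sigma^2=\max_t\Sigma(t,t)$. The hypothesis of interest is
$$\mathrm H_0:\|\beta\|_\infty\ge\delta\qquad\text{vs.}\qquad \mathrm H_1:\|\beta\|_\infty<\delta. \tag{2.2}$$

Fix a level $\alpha\in(0,1/2]$. The IU test rejects if, for every $t$, $|\hat\beta_t|$ is below the $\alpha$-quantile of $|\mathrm N(\delta,\Sigma(t,t))|$. Let $\delta^*_{IU}$ be the infimum of the thresholds at which it rejects. Each quantile lies between $\delta-z\sigma$ and $\delta+\sigma$, where $z=\Phi^{-1}(1-\alpha)$. Hence
$$\|\hat\beta\|_\infty-\sigma\le\delta^*_{IU}\le\|\hat\beta\|_\infty+z\sigma. \tag{2.3}$$

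We call a possibly randomized statistic $U\in[0,\infty]$ a *valid threshold* if
$$\mathbb P_b(U<\|b\|_\infty)\le\alpha\qquad\text{for all }b\in\mathbb R^T. \tag{2.4}$$
Any family of level $\alpha$ tests of (2.2) gives a valid threshold, namely the infimum of the values from which on all its tests reject.

## 3 Theory

### 3.1 Assumptions

**Assumption 3.1.** $\hat\beta\sim\mathrm N(\beta,\Sigma)$, where $\Sigma$ is positive definite.

Procedures are allowed to know $\Sigma$. Our lower bounds therefore also apply to valid procedures that estimate it.

**Assumption 3.2.** The matrix $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Equivalently, there are $c_{st}=c_{ts}\ge0$ such that, with $f(T+1)=0$,
$$f'\Sigma^{-1}f=\sum_{1\le s<t\le T+1}c_{st}\,(f(s)-f(t))^2\qquad\text{for all }f\in\mathbb R^T. \tag{3.1}$$

Representation (3.1) does not single out the base period. For $T\ge2$ it says that the placebo estimates have nonnegative partial correlations whichever base period is chosen (compare Röttger, Engelke and Zwiernik, 2023).

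Appendix A verifies the assumption for the following errors, when the two groups have proportional error covariance matrices:

- independent errors and random walks, with arbitrary period-specific variances;
- stationary AR(1) errors with a nonnegative coefficient;
- the AR(3) errors in the simulations of Dette and Schumann;
- any of these plus serially independent measurement error.

To state the results, let $m(\beta)$ be the median of $\|\hat\beta\|_\infty$ and define
$$R=\frac{\mathbb E\|\eta\|_\infty}{\sigma},\qquad \ell(x)=\log\log(x+16),\qquad \Lambda=\sqrt{\log(R+16)\,\ell(R)}.$$
Since $R\le\sqrt{2\log(2T)}$, we have $1\le\Lambda=O(\sqrt{\log\log T\,\log\log\log T})$ as $T\to\infty$, uniformly in $\Sigma$.

### 3.2 A lower bound for every valid threshold

The first result says that the data cannot exclude true placebo effects almost as large as the largest estimate.

**Theorem 3.1.** *For every $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Under Assumptions 3.1 and 3.2, for every $\beta\in\mathbb R^T$ there is a finitely supported distribution $\Pi$ on*
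$$\{b:\ \|b\|_\infty\ge m(\beta)-C_\kappa\sigma\Lambda\}$$
*such that the total variation distance between $\int\mathrm N(b,\Sigma)\,\Pi(db)$ and $\mathrm N(\beta,\Sigma)$ is at most $\kappa$.*

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold and let $\kappa\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that:*

*(1) For every valid threshold $U$ and every $\beta$,*
$$\mathbb P_\beta\big(U\ge\delta^*_{IU}-C\sigma\Lambda\big)\ge1-\alpha-\kappa.$$

*(2) If some level $\alpha$ test of (2.2) has power above $\alpha+\kappa$ at $\beta$, then the IU test with threshold $\delta+C\sigma\Lambda$ has power at least $1-\kappa$ at $\beta$.*

*(3) Along any sequence of such models with $R\to\infty$, for every $\epsilon\in(0,1)$,*
$$\liminf\ \inf_{U\text{ valid}}\ \inf_\beta\ \mathbb P_\beta\big(U\ge(1-\epsilon)\delta^*_{IU}\big)\ge1-\alpha.$$

**Remark 3.1.**

(a) The exceptional probability $\alpha$ is unavoidable. The statistic that equals zero with probability $\alpha$ and infinity otherwise is valid.

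(b) For i.i.d. errors, and for stationary AR(1) errors with a fixed coefficient in $[0,1)$, $R$ is of order $\sqrt{\log T}$. Part (3) then applies as $T\to\infty$. If $R$ stays bounded, as it does for random walks, the saving in (1) is $O(\sigma)$.

(c) Access to the whole panel does not help. Let the error vectors in (2.1) be Gaussian, independent across units and identically distributed within groups. Shift the mean of $Y$ by $\operatorname{Cov}(Y,\hat\beta)\Sigma^{-1}f$. This shift depends only on group and period, so it stays within (2.1). It changes $\beta$ by $f$ and preserves the law of $Y-\operatorname{Cov}(Y,\hat\beta)\Sigma^{-1}\hat\beta$, which is independent of $\hat\beta$. In this submodel the remaining data act only as a randomization device.

(d) The proof has two parts. A chaining argument assigns a deterministic height $V_t$ to each period such that, with high probability, no $\eta_t$ exceeds $V_t$ by more than a constant times $\sigma$. We then show that a bump of height almost $V_t$ at a random period $t$ cannot be detected. The period is drawn from the law of the location of the largest estimate, conditioned on a suitable set.

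### 3.3 The order of the remainder

One might expect that $\Lambda$ could be replaced by a constant. It cannot, even under exactly parallel trends.

**Theorem 3.3.** *There are an absolute constant $c>0$, a sequence of models satisfying Assumptions 3.1 and 3.2 with $T\to\infty$ and $\Lambda\asymp\sqrt{\log\log T\,\log\log\log T}$, and valid thresholds $U$ such that*
$$\mathbb P_0\big(U\le\delta^*_{IU}-c\,\sigma\Lambda\big)\to1.$$

## 4 Thresholds under other forms of dependence

Nonnegative ordinary correlations are not enough for Theorem 3.2. The reason is the classical gap between testing and estimation in Euclidean norm (Ingster and Suslina, 2003). Index $T=2^N$ periods by $t\in\{-1,1\}^N$ and let
$$\eta_t=g_0+N^{-1/2}\sum_{i=1}^Nt_ig_i+\zeta_t/T,$$
where all $g_i$ and $\zeta_t$ are independent standard normal variables. All correlations are nonnegative and $2\le\sigma^2\le3$. Both $R$ and, at $\beta=0$, $\delta^*_{IU}$ are of order $\sqrt N$.

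Decompose $\beta$ orthogonally as $\beta_t=\theta_0+N^{-1/2}\sum_it_i\theta_i+\beta_t^\perp$. Then
$$\|\beta\|_\infty\le|\theta_0|+\|(\theta_1,\dots,\theta_N)\|_2+\|\beta^\perp\|_2.$$
Each term is the norm of the mean of an observed spherical Gaussian vector. In dimension $d$ with noise level $s$, the noncentral chi-square upper confidence bound for this norm is $O_{\mathbb P}(sd^{1/4})$ when the mean is zero. Adding three such bounds at level $\alpha/3$ gives a valid $U$ with $U=O_{\mathbb P}(N^{1/4})$ at $\beta=0$. Thus $U/\delta^*_{IU}\to0$ in probability.

## 5 Conclusion

For Gaussian placebo estimates satisfying Assumption 3.2, the growth of the IU threshold with the number of periods reflects a limit of the data. Whatever the true pre-trend, a valid competitor can save only $O(\sigma\Lambda)$, except with probability close to $\alpha$. A substantially smaller report therefore needs restrictions on the shape of the pre-trend, a different measure of its size, or a weaker notion of validity. The bounds hold for every $T$, but our constants are large. They do not exclude useful gains in short panels.

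## Appendix A: Assumption 3.2 in common error models

Let $x_t$ be the difference between the average errors of the two groups in period $t$, so that $\eta_t=x_t-x_{T+1}$. With independent units and proportional error covariance matrices, $x$ has the serial structure of the individual errors.

Call a Gaussian vector a *network* if its differences have a density proportional to $\exp\{-\frac12\sum_{s<t} c_{st}(x_s-x_t)^2\}$ with $c_{st}\ge0$. Assumption 3.2 says that $x$ is a network. Integrating out a node $w$ replaces $c_{st}$ by $c_{st}+c_{sw}c_{tw}/\sum_rc_{rw}$. Subvectors of networks are therefore networks.

A random walk is a network on a path. A vector whose precision matrix has nonpositive off-diagonal entries and nonnegative row sums becomes a network when a node with value zero is added. This covers independent errors. It also covers stationary AR(1) errors with coefficient $\rho\in[0,1)$: with unit innovation variance, the nonzero off-diagonal entries are $-\rho$ and the row sums are $1-\rho$ or $(1-\rho)^2$.

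Now take a long stretch of the AR(3) process with coefficients $(0.5,0.3,0.1)$. The nonzero off-diagonal entries are $-0.5$, $-0.35$ or $-0.32$ at lag one, $-0.3$ or $-0.25$ at lag two, and $-0.1$ at lag three. The row sums are $0.1$, $0.05$, $0.02$ or $0.01$. Shorter stretches are subvectors.

Finally, adding independent measurement error amounts to attaching a new node to each $x_t$ and integrating out the old nodes.

## Appendix B: Mathematical proofs

We use three standard facts about finite Gaussian vectors (Ledoux and Talagrand, 1991, Chapter 3).

- *Concentration.* If all variances are at most $s^2$, the maximum and the absolute maximum have variance at most $s^2$. Each exceeds its mean, or its median, by more than $xs$ with probability at most $e^{-x^2/2}$.
- *Sudakov–Fernique.* Of two centered vectors, one whose increments all have smaller variances has the smaller expected maximum.
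- *Sudakov.* The expected maximum of $n$ centered variables at pairwise $L^2$-distance at least one is at least $c\sqrt{\log n}$, for an absolute $c>0$.

In Sections B.1 to B.4 we rescale so that $\sigma=1$.

### B.1 Consequences of Assumption 3.2

Let $\mathcal T=\{1,\dots,T\}$. Functions on $\mathcal T$ are extended by zero to the base period. Write
$$\langle f,g\rangle=f'\Sigma^{-1}g,\qquad \|f\|^2=\langle f,f\rangle,\qquad W(f)=\langle f,\eta\rangle,\qquad \Sigma_t=\Sigma(\cdot,t).$$
Then $\langle f,\Sigma_t\rangle=f(t)$ and $\operatorname{Cov}(W(f),W(g))=\langle f,g\rangle$.

**Lemma B.1.**

*(a) $0\le\Sigma(s,t)\le\Sigma(t,t)$.*

*(b) If $\varphi(x)=\int_0^xb$ with $b\in L^2[0,\Sigma(t,t)]$, then $\|\varphi(\Sigma_t)\|^2\le\int_0^{\Sigma(t,t)}b^2$.*

*(c) If $\varphi$ is convex with $\varphi(0)=0$, and $u\ge0$ satisfies $u(s)=0$, then $\langle\varphi(\Sigma_s),u\rangle\le0$.*

*Proof.* (a) Let $h$ be $\Sigma_t$ clipped to $[0,\Sigma(t,t)]$. By (3.1), $\|h\|^2\le\|\Sigma_t\|^2=\Sigma(t,t)$. Hence $\|\Sigma_t-h\|^2=\|h\|^2-\Sigma(t,t)\le0$.

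(b) Put $B(x)=\int_0^xb^2$. By Cauchy–Schwarz, $(\varphi(x)-\varphi(y))^2\le(x-y)(B(x)-B(y))$. Thus (3.1) gives $\|\varphi(\Sigma_t)\|^2\le\langle\Sigma_t,B(\Sigma_t)\rangle=B(\Sigma(t,t))$.

(c) We have $\langle f,u\rangle=\sum_{x\in\mathcal T}u(x)\sum_{y\le T+1}c_{xy}(f(x)-f(y))$. For $f=\Sigma_s$ and $x\ne s$, the inner sum is zero. By Jensen's inequality it is nonpositive for $f=\varphi(\Sigma_s)$. ∎

For nonempty $C\subset\mathcal T$, let $X_C$ be the combination $\sum_{t\in C}w_t\eta_t$ of least variance subject to $\sum w_t=1$, and let $v(C)$ be that variance. The first-order condition is $\operatorname{Cov}(X_C,\eta_t)=v(C)$ for $t\in C$. Therefore
$$C'\subset C\quad\Longrightarrow\quad\operatorname{Cov}(X_C,X_{C'})=v(C)\le v(C'). \tag{B.1}$$

Define the *ball* $D_t(q)=\{s\in\mathcal T:\Sigma(s,t)\ge q\}$. Call a set *$q$-separated* if $\Sigma(x,y)<q$ for all distinct $x,y$ in it. If $\Sigma(x,x)\ge q$ for all $x$ in a set $F$, then $F$ is covered by the balls $D_y(q)$ around the points of any maximal $q$-separated subset of $F$.

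**Lemma B.2.** *Let $q\in\mathbb R$ and $0<\varepsilon\le1$.*

*(a) If $\emptyset\ne C\subset D_w(q)$, then $v(C)\ge q$.*

*(b) If $v(C)\ge q$, every $(q-\varepsilon)$-separated subset of $C$ has at most $1/\varepsilon$ points.*

*(c) Let $w\in\mathcal T$ and $F\subset\mathcal T$. Suppose that every $x\in F$ has some $y\in\mathcal T$ with $\Sigma(x,y)\ge q$ and $\Sigma(y,w)\ge q$. Then $F$ can be partitioned into at most $17\varepsilon^{-4}$ sets $C$ with $v(C)\ge q-2\varepsilon$.*

*Proof.* (a) We may assume $q>0$. The function $h=\min(\Sigma_w,q)$ satisfies $\|h\|^2\le q$ by Lemma B.1(b), and $\operatorname{Cov}(X_C,W(h))=q$. Hence $q^2\le q\,v(C)$.

(b) If the subset has $n\ge2$ points, then $q-\varepsilon>0$. Giving these points equal weights yields $q\le v(C)\le1/n+q-\varepsilon$.

(c) Let $F_0$ be a maximal $(q-2\varepsilon)$-separated subset of $F$. By Lemma B.1(a), $\Sigma(x,x)\ge q$ on $F$. By (a), it therefore suffices to show $|F_0|\le17\varepsilon^{-4}$. We may assume $|F_0|\ge2$, so that $q>2\varepsilon$.

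For $x\in\mathcal T$, let $u_x$ be $(\Sigma_x-q+\varepsilon)/\varepsilon$ clipped to $[0,1]$. By (a) and (b), every ball $D_s(q-\varepsilon)$ contains at most $1/\varepsilon$ points of $F_0$. Hence $\sum_{x\in F_0}u_x\le1/\varepsilon$ pointwise, and $u_w(x)=0$ for all but at most $1/\varepsilon$ points $x\in F_0$. Lemma B.1(b) gives $\|u_w\|^2\le1/\varepsilon$.

Fix $x\in F_0$ with $u_w(x)=0$, and let $y$ be as in the hypothesis. The product $u_xu_w$ is zero at $x$ and one at $y$. For a pair $s<t$ in (3.1), write $\nabla u=u(s)-u(t)$ and $\bar u=(u(s)+u(t))/2$. Then $\nabla(u_xu_w)=\bar u_x\nabla u_w+\bar u_w\nabla u_x$. Define $P_x,Q_x\ge0$ by
$$P_x^2=\sum c_{st}\,\bar u_x^2(\nabla u_w)^2,\qquad Q_x^2=\sum c_{st}\,\bar u_w^2(\nabla u_x)^2.$$
Since $\|\Sigma_y\|\le1$,
$$1=\langle u_xu_w,\Sigma_y\rangle\le P_x+Q_x.$$
Since $\nabla u_x\nabla\Sigma_x\ge\varepsilon(\nabla u_x)^2$, $\bar u_w\ge\bar u_w^2$ and $\|\Sigma_x\|\le1$,
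$$0=\langle u_xu_w,\Sigma_x\rangle\ge\varepsilon Q_x^2-P_x.$$
Thus $1\le P_x+\sqrt{P_x/\varepsilon}$, which forces $P_x\ge\varepsilon/4$. On the other hand, $\sum_{x\in F_0}P_x^2\le\|u_w\|^2/\varepsilon\le\varepsilon^{-2}$. It follows that $|F_0|\le16\varepsilon^{-4}+\varepsilon^{-1}$. ∎

### B.2 Chaining with an additive error

Let $\mu$ be a probability distribution with full support on $\mathcal T$. For $0\le q\le\Sigma(t,t)$, put
$$H_t(q)=-\log\mu(D_t(q)),$$
so that $H_t(0)=0$. Let $\hat H_t$ be the lower convex hull of $(0,0)$ and the points $(\Sigma(s,t),H_t(\Sigma(s,t)))$, $s\in\mathcal T$. It is nondecreasing and piecewise linear, and it equals $H_t$ at its vertices and endpoints. Using the left derivative, define
$$a_t=\sqrt{2\hat H_t'},\qquad V_t=\int_0^{\Sigma(t,t)}a_t(q)\,dq.$$

**Proposition B.3.** *There is an absolute constant $C_0\ge3$ such that*
$$\mathbb P(\eta_t\le V_t+C_0\text{ for all }t)\ge7/8.$$

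*Proof.* Put $q_0(t)=0$. For $j\ge1$, let $q_j(t)$ be the largest $q\in[0,\Sigma(t,t)]$ such that $a_t\le j^2$ on $(0,q]$. This is a vertex or an endpoint, so
$$h_j(t):=H_t(q_j(t))=\tfrac12\int_0^{q_j(t)}a_t^2\le j^4/2.$$
Let $K_j=68j^{28}$ and $e_j=4\sum_{i\ge j}i^{-4}$. Choose $J$ so large that $K_J\ge T$ and $q_J(t)=\Sigma(t,t)$ for all $t$.

*Step 1: partitions.* We construct partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal T$ with three properties.

1. If $t\in C\in\mathcal P_j$, then $v(C)\ge q_j(t)-e_j$.
2. The integer $\lceil h_j(t)\rceil$ has a constant value $n(C)$ on each $C\in\mathcal P_j$, and $\sum_{C\in\mathcal P_j}e^{-n(C)}\le K_j$.
3. Each cell of $\mathcal P_{j+1}$ meets at most $K_j$ cells of $\mathcal P_j$.

Let $\mathcal P_J$ consist of the singletons. Given $\mathcal P_{j+1}$, put $\varepsilon=j^{-4}$ and group the periods by the values of $r=\varepsilon\lfloor q_j(t)/\varepsilon\rfloor$ and $n=\lceil h_j(t)\rceil$. There are at most $4\varepsilon^{-2}$ groups. Fix one group $S$.

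Let $Z$ be a maximal $(r-\varepsilon)$-separated subset of $S$. Each ball $D_w(r)$ with $w\in Z$ has $\mu$-mass at least $e^{-n}$. A period $s$ lies in at most $1/\varepsilon$ of these balls, by Lemma B.2(a,b) applied to $Z\cap D_s(r)$. Hence $|Z|\le e^n/\varepsilon$. For each $y\in S$, choose $w(y)\in Z$ with $\Sigma(y,w(y))\ge r-\varepsilon$.

Put $q=r-e_{j+1}-\varepsilon$. If $C'\in\mathcal P_{j+1}$ meets $S$, then $v(C'\cap S)\ge r-e_{j+1}$ by property 1 and (B.1). By Lemma B.2(b), a maximal $q$-separated subset of $C'\cap S$ has at most $1/\varepsilon$ points. Assign to each $x\in C'\cap S$ a point $y(x)$ of this subset with $\Sigma(x,y(x))\ge q$.

For $w\in Z$, the set $\{x\in S:w(y(x))=w\}$ satisfies the hypothesis of Lemma B.2(c). Split it accordingly, and take the resulting sets as cells of $\mathcal P_j$. For $t$ in such a cell $C$,
$$v(C)\ge r-e_{j+1}-3\varepsilon\ge q_j(t)-e_j.$$
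The group $S$ contributes at most $17\varepsilon^{-5}e^n$ cells, and each $C'\in\mathcal P_{j+1}$ meets at most $17\varepsilon^{-5}$ of them. Summing over the groups gives properties 2 and 3.

*Step 2: a union bound.* Let $C_j(t)$ be the intersection of the cells of $\mathcal P_1,\dots,\mathcal P_j$ that contain $t$. By property 3, a cell of $\mathcal P_j$ contains at most $K_1\cdots K_{j-1}$ such sets. Write $v_j=v(C_j(t))$ and $\xi_j=X_{C_j(t)}-X_{C_{j-1}(t)}$, where $v_0=0$ and $X_{C_0(t)}=0$.

By (B.1), the $\xi_j$ are independent centered normal variables with variances $v_j-v_{j-1}$. They sum to $\eta_t$. The variable
$$M_j(t)=\sum_{i\le j}\big\{i^2\xi_i-\tfrac12i^4(v_i-v_{i-1})\big\}$$
depends on $t$ only through $C_j(t)$ and satisfies $\mathbb Ee^{M_j(t)}=1$. Put $d_i=1+\log(9K_i)$. By Markov's inequality and property 2, outside an event of probability at most $\sum_{j\ge1}9^{-j}=1/8$,
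$$M_j(t)\le h_j(t)+\sum_{i\le j}d_i\qquad\text{for all }j\le J\text{ and all }t. \tag{B.2}$$

*Step 3: summation by parts.* Fix $t$ and drop it from $M_j$, $h_j$ and $q_j$. As $j^{-2}$ decreases, $\sum_{j\le J}(M_j-M_{j-1})/j^2$ is increasing in each of $M_1,\dots,M_J$. Therefore (B.2) implies
$$\eta_t\le\sum_{j\le J}\frac{j^2}2(v_j-v_{j-1})+\sum_{j\le J}\frac{h_j-h_{j-1}}{j^2}+\sum_{j\ge1}\frac{d_j}{j^2}.$$
Since $v_j\ge q_j-e_j$ and $v_J=q_J=\Sigma(t,t)$,
$$\sum_{j\le J}j^2(v_j-v_{j-1})=\sum_{j\le J}(2j-1)(\Sigma(t,t)-v_{j-1})\le\sum_{j\le J}j^2(q_j-q_{j-1})+\sum_{j\ge2}(2j-1)e_{j-1}.$$
Both infinite series converge. Hence, for an absolute constant $C_1$,
$$\eta_t\le C_1+\sum_{j\le J}\int_{q_{j-1}}^{q_j}\Big(\frac{j^2}2+\frac{a_t^2}{2j^2}\Big)=C_1+V_t+\sum_{j\le J}\int_{q_{j-1}}^{q_j}\frac{(j^2-a_t)^2}{2j^2}.$$
On $(q_{j-1},q_j]$ we have $(j-1)^2\le a_t\le j^2$. The last integrand is thus at most 2, and the intervals have total length at most one. ∎

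### B.3 Undetectable bumps

**Proposition B.4.** *For each $\kappa\in(0,1)$ there is a constant $C'_\kappa$, depending only on $\kappa$, with the following property. For every $\mu$ as above there are vectors $f_t$, $t\in\mathcal T$, such that*
$$f_t(t)\ge\min(V_t,R)-C'_\kappa\Lambda$$
*and such that, for every probability distribution $\pi\le16\mu$, the mixture $\sum_t\pi(t)\mathrm N(f_t,\Sigma)$ is within total variation distance $\kappa$ of $\mathrm N(0,\Sigma)$.*

*Proof.* Let $A\ge20$ be a constant to be chosen, and put $\omega(x)=A\sqrt{\ell(x)/x}$, with $\omega(0)=\infty$. The function $\ell$ is concave and at least one, so $\omega$ is decreasing. Define
$$I_t(q)=\int_0^qa_t^2=2\hat H_t(q),\qquad b_t=a_t\,(1-\omega(I_t))_+,\qquad\varphi_t(q)=\int_0^qb_t,\qquad f_t=\varphi_t(\Sigma_t).$$
Since $b_t$ is nonnegative and nondecreasing, $\varphi_t$ is nondecreasing and convex.

*Step 1: the height.* Let $x_0=(R+16)^4$. Split $V_t-f_t(t)=\int a_t\min(1,\omega(I_t))$ according to whether $I_t\le x_0$. On the first part, apply Cauchy–Schwarz and substitute $x=I_t(q)$. This gives
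$$V_t-f_t(t)\le\Big(\int_0^{x_0}\min(1,\omega^2)\Big)^{1/2}+V_t\min(1,\omega(x_0)).$$
The integral is at most $1+A^2\ell(x_0)\log x_0$, which is bounded by an absolute multiple of $A^2\Lambda^2$. Moreover, $R\,\omega(x_0)\le A$, so
$$V_t\{1-\min(1,\omega(x_0))\}\ge\min(V_t,R)-A.$$
This proves the height bound, with a constant depending only on $A$.

*Step 2: overlaps.* For $s,t\in\mathcal T$, put
$$x_{st}=2H_t(\Sigma(s,t)),\qquad B_{st}=\int_0^{\Sigma(s,t)}b_t^2,\qquad g_{st}=\varphi_t\big(\min(\Sigma_t,\Sigma(s,t))\big).$$
We have $I_t(\Sigma(s,t))\le x_{st}$. Together with Lemma B.1(b), this gives
$$\|g_{st}\|^2\le B_{st}\le x_{st}(1-\omega(x_{st}))_+,\qquad\|g_{st}-g_{s't}\|^2\le|B_{st}-B_{s't}|. \tag{B.3}$$
The function $f_t-g_{st}$ is nonnegative and vanishes at $s$. Lemma B.1(c) therefore gives
$$\langle f_s,f_t\rangle\le\langle f_s,g_{st}\rangle. \tag{B.4}$$
Say that $s$ is *close* to $t$ if $\omega(x_{st})<1$. In that case $x_{st}>A^2$. Otherwise $g_{st}=0$, and hence $\langle f_s,f_t\rangle\le0$.

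*Step 3: truncation.* Let $L_t=\exp\{W(f_t)-\|f_t\|^2/2\}$ be the likelihood ratio of $\mathrm N(f_t,\Sigma)$ to $\mathrm N(0,\Sigma)$. Put $y_{st}=\frac A4\sqrt{x_{st}\ell(x_{st})}$ and
$$\Gamma_t=\{W(g_{st})-\langle g_{st},f_t\rangle\le y_{st}\text{ for all }s\text{ close to }t\}.$$
By a change of measure, $\mathbb E[L_t1_{\Gamma_t^c}]$ is the probability that $W(g_{st})>y_{st}$ for some $s$ close to $t$.

Fix $k\ge1$ and consider the periods $s$ with $2^{k-1}<x_{st}\le2^k$. By (B.3), the variables $W(g_{st})$ have variances at most $2^k$. Their increments are dominated by those of Brownian motion at the times $B_{st}\le2^k$. By Sudakov–Fernique, their expected maximum is at most $2^{k/2}$. Since $A\ge20$,
$$y_{st}\ge2^{k/2}\Big(1+\frac A8\sqrt{\ell(2^{k-1})}\Big).$$
Concentration now yields
$$\mathbb E[L_t1_{\Gamma_t^c}]\le p_1(A):=\sum_{k\ge1}\{\log(2^{k-1}+16)\}^{-A^2/128}.$$

*Step 4: the second moment.* If $s$ is not close to $t$, then $\mathbb E[L_sL_t]=e^{\langle f_s,f_t\rangle}\le1$. If $s$ is close to $t$, bound $1_{\Gamma_t}$ by $\exp\{y_{st}+\langle g_{st},f_t\rangle-W(g_{st})\}$. By (B.4) and (B.3),
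$$\mathbb E[L_sL_t1_{\Gamma_t}]\le\exp\big\{y_{st}+\langle f_s,f_t-g_{st}\rangle+\tfrac12\|g_{st}\|^2\big\}\le\exp\Big\{\frac{x_{st}}2-\frac A4\sqrt{x_{st}}\Big\}.$$
The set $\{s:x_{st}\ge2n\}$ has $\mu$-mass at most $e^{-n}$. Indeed, it lies in $D_t(\Sigma(s_0,t))$, where $s_0$ is its member with the least covariance with $t$. Summing over the ranges $2n\le x_{st}<2n+2$ gives
$$\sum_{s\text{ close to }t}\mu(s)\,\mathbb E[L_sL_t1_{\Gamma_t}]\le p_2(A):=\sum_{n\ge1}e^{1-A\sqrt{2n}/4}.$$

Let $L=\sum_t\pi(t)L_t$ and $\tilde L=\sum_t\pi(t)L_t1_{\Gamma_t}$. We have shown that $\mathbb E\tilde L\ge1-p_1(A)$ and $\mathbb E\tilde L^2\le1+16p_2(A)$. The total variation distance is therefore
$$\mathbb E(1-L)_+\le\mathbb E|1-\tilde L|\le\sqrt{2p_1(A)+16p_2(A)}.$$
Both series tend to zero as $A\to\infty$, by dominated convergence. Choose $A$, depending only on $\kappa$, so that the bound is at most $\kappa$. ∎

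### B.4 Proof of Theorem 3.1

The event $\|\hat\beta\|_\infty\ge m(\beta)$ has probability at least $1/2$. By symmetry we may replace $\beta$ by $-\beta$, and so assume that $\mathbb P_\beta(\max_t\hat\beta_t\ge m(\beta))\ge1/4$. Let $\tau$ be the period at which $\hat\beta_t$ is largest, and let $\mu$ be its law. This law has full support because $\Sigma$ is nonsingular.

By concentration, $\|\eta\|_\infty\le R+3$ with probability at least $15/16$. By Proposition B.3, with probability at least $1/4-1/8-1/16=1/16$,
$$m(\beta)\le\beta_\tau+\eta_\tau\le\beta_\tau+\min(V_\tau,R)+C_0.$$
Hence the deterministic set $S=\{t:\beta_t+\min(V_t,R)\ge m(\beta)-C_0\}$ satisfies $\mu(S)\ge1/16$.

Apply Proposition B.4 with $\pi=\mu(\cdot\mid S)$, and let $\Pi$ be the law of $\beta+f_t$ for $t\sim\pi$. Total variation distance is invariant under translation. For $t\in S$,
$$\|\beta+f_t\|_\infty\ge\beta_t+f_t(t)\ge m(\beta)-(C_0+C'_\kappa)\Lambda.\qquad∎$$

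### B.5 Proof of Theorem 3.2

Apply Theorem 3.1 with $\kappa/2$, and put $\delta_0=m(\beta)-C_{\kappa/2}\sigma\Lambda$. By concentration, with probability at least $1-\kappa/2$,
$$\|\hat\beta\|_\infty+z\sigma\le\delta_0+C\sigma\Lambda,\qquad C=C_{\kappa/2}+z+\sqrt{2\log(2/\kappa)}. \tag{B.5}$$

(1) By (2.4), $\mathbb P_b(U<\delta_0)\le\alpha$ for every $b$ in the support of $\Pi$. Hence $\mathbb P_\beta(U<\delta_0)\le\alpha+\kappa/2$. Combine this with (B.5) and (2.3).

(2) If $\delta\le\delta_0$, then $\Pi$ is supported in the null hypothesis, and the power at $\beta$ is at most $\alpha+\kappa/2$. Thus $\delta>\delta_0$. On the event (B.5), the IU test with threshold $\delta+C\sigma\Lambda$ rejects.

(3) A centered Gaussian measure gives no more mass to a translate of a symmetric convex set than to the set itself (Anderson, 1955). Hence $m(\beta)\ge m(0)$. Mean and median differ by at most one standard deviation, so $m(0)\ge(R-1)\sigma$.

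With probability at least $1-\alpha-\kappa$, we have $U\ge\delta_0$ and $\delta^*_{IU}\le\delta_0+C\sigma\Lambda$. Since $\Lambda/R\to0$, the ratio of these bounds tends to one uniformly in $\beta$. Finally let $\kappa\downarrow0$. ∎

### B.6 Proof of Theorem 3.3

*The model.* Arrange the periods as the vertices of a tree of depth $L$ whose root is the base period. Each vertex at depth $k-1$ has $N_k=2^{4^{L+k}}$ children. Put $c_{st}=1$ on the edges and $c_{st}=0$ otherwise. The increments of $\eta$ along the edges are then independent standard normal variables, and $\sigma^2=L$. Define
$$a_k=\sqrt{2\log N_k},\qquad r_k^2=\sum_{i\le k}a_i^2,\qquad M=\sum_{k\le L}a_k.$$
There are $e^{r_k^2/2}$ vertices at depth $k$. We have $a_{k+1}=2a_k$ and $a_k\le r_k\le2a_k/\sqrt3$, and hence $r_{k+1}\ge2r_k$.

Follow the largest increment at each step from the root. The $k$th step is below $a_k-1$ with probability at most $\exp\{-N_k\Phi(1-a_k)\}$. These probabilities sum to $o(1)$ as $L\to\infty$. By (2.3), $\mathbb P_0(\delta^*_{IU}\ge M-2L)\to1$. Also $M\asymp4^L$ and $\log T\asymp16^L$, so that $\log R\asymp\log\log T\asymp L$. Consequently $\sigma\Lambda\asymp L\sqrt{\log L}$.

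*The procedure.* For a vertex $t$ at depth $k$, let $t_0,\dots,t_k=t$ be the path from the root, and put
$$S_t(f)=r_k^{-1}\sum_{i\le k}a_i\,(f(t_i)-f(t_{i-1})).$$
Each $S_t(\eta)$ is standard normal. Let $\Omega$ be the event that $|S_t(\hat\beta)|\le r_k$ for all $k\ge1$ and all $t$ at depth $k$. A union bound gives $\mathbb P_0(\Omega^c)\le\sum_k1/r_k\to0$.

Suppose that $\mathbb P_\beta(\Omega)>\alpha$. Fix $t$ at depth $k$, and put $m_i=r_i-S_{t_i}(\beta)$. Then
$$\mathbb P\big(S_{t_i}(\eta)\le m_i\text{ for all }1\le i\le k\big)>\alpha, \tag{B.6}$$
so every $m_i\ge-z$. With $r_0m_0=0$, we have $a_i-(\beta_{t_i}-\beta_{t_{i-1}})=(r_im_i-r_{i-1}m_{i-1})/a_i$. Summation by parts gives
$$\sum_{i\le k}a_i-\beta_t=\sum_{i\le k}w_im_i,$$
where $w_i=r_i/(2a_i)$ for $i<k$ and $w_k=r_k/a_k$. All weights lie in $[1/2,2]$.

If $k<L$, it follows that $\beta_t\le M-a_L+2zL$. Now let $k=L$. For $i<j$, the correlation of $S_{t_i}(\eta)$ and $S_{t_j}(\eta)$ is $r_i/r_j\le1/2$, so their $L^2$-distance is at least one. By Sudakov's inequality and concentration, there is an absolute $c_1>0$ such that the maximum of any $\lceil L/2\rceil$ of these variables exceeds $c_1\sqrt{\log L}$ with probability tending to one, uniformly in their choice. For large $L$, (B.6) therefore forces at least half of the $m_i$ to exceed $c_1\sqrt{\log L}$. Hence
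$$\beta_t\le M-\tfrac14c_1L\sqrt{\log L}+2zL.$$

The same bounds hold for $-\beta_t$, because $\Omega$ is symmetric. Put $\delta_L=M-\frac18c_1L\sqrt{\log L}$. For large $L$ we have shown that $\mathbb P_\beta(\Omega)>\alpha$ implies $\|\beta\|_\infty<\delta_L$. Thus the statistic $U$ that equals $\delta_L$ on $\Omega$ and infinity otherwise is a valid threshold. At $\beta=0$, with probability tending to one,
$$\delta^*_{IU}-U\ge\tfrac18c_1L\sqrt{\log L}-2L\ge c\,\sigma\Lambda.\qquad∎$$
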